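# FINITELY MANY BANG AND SINGULAR ARCS FOR GENERIC SEMILINEAR PARABOLIC CONTROL PROBLEMS UNDER A LEGENDRE CONDITION

Claude

*Autonomous unpublished manuscript*

**Key words.** optimal control, semilinear parabolic equation, bang-bang control, singular arcs, generic regularity, quadratic growth

**AMS subject classifications.** 35K58, 49K20, 49K40, 49N60

**Abstract.** We study box-constrained control problems for semilinear parabolic equations with no Tikhonov term. The controls are the time-dependent amplitudes of finitely many actuators with separated supports. Each actuator is either smooth or has a jump, like the characteristic function of a Lipschitz set. The data are smooth in time and in the state, and a strengthened Legendre condition is imposed on the actuators. We prove that, after a generic smooth term linear in the state is added to the cost, every stationary control satisfying this condition has finitely many bang and singular arcs in each compact subinterval of $(0,T)$. One perturbation serves all initial states and all control bounds. We then consider smooth terms linear in the control. For an open and dense set of those for which the Legendre condition holds, the optimal control is unique, has finitely many arcs in $[0,T]$ with nondegenerate switchings and junctions, and satisfies a quadratic growth condition in the state.

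## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain, and set $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. This paper deals with the problem

$$(\mathrm P)\quad\min_{u\in U_{\rm ad}}J(u)=\int_Q\big[L(x,t,y_u)+\eta(t)\chi(x)y_u\big]\,dx\,dt+\sum_{j=1}^m\int_0^Tp_ju_j\,dt,$$

where $U_{\rm ad}=\{u\in L^\infty(0,T)^m:\alpha_j\le u_j\le\beta_j\}$ with real numbers $\alpha_j<\beta_j$, and $y_u$ solves

$$\partial_ty+Ay+f(x,t,y)=\sum_{j=1}^mu_j(t)g_j(x)\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0.\tag{1.1}$$

The pair $D=(\eta,p)\in C^\infty[0,T]\times C^\infty[0,T]^m$ is a perturbation. For a tracking functional, $\eta$ displaces the target. We call $p$ the price. For $p=0$, (P) belongs to the class studied by Casas, Mateos and Rösch [5]. Our assumptions are the following.

(A1) $Ay=-\operatorname{div}(\mathbf a\nabla y)$, where the matrix $\mathbf a(x)$ is symmetric, Lipschitz and uniformly positive definite.

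(A2) $f$ and $L$ are measurable in $x$ and of class $C^\infty$ in $(t,y)\in[0,T]\times\mathbb R$. These functions and each of their derivatives in $(t,y)$ are bounded for bounded $y$, and $f_y$ is bounded below.

(A3) $g_j\in L^\infty(\Omega)\cap H^s(\Omega)$ for some $s>0$. The supports $K_j$ of the $g_j$ are pairwise disjoint compact subsets of $\Omega$.

(A4) For each $j$, one of the following holds.

- (J) $g_j$ has a jump: there are a ball $B\subset\Omega$ and numbers $l_1<l_2$ such that $B\cap\{g_j\le l_1\}$ and $B\cap\{g_j\ge l_2\}$ have positive measure and cover almost all of $B$. Moreover, $f_{yy}$ and $L_{yy}$ are Lipschitz in $x$ near $K_j$, uniformly in $t$ and in bounded $y$.
- (S) $g_j\in C^\infty(\Omega)$, and $\mathbf a$, $f$, $L$ are of class $C^\infty$ in all variables for $x$ near $K_j$.

(A5) $y_0\in L^\infty(\Omega)$, and $\chi\in C^\infty(\bar\Omega)$ satisfies $\chi_j:=\int_\Omega\chi g_j\,dx\ne0$ for every $j$.

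With a control $u$ and its state $y$ we associate the adjoint state $\varphi$, given by

$$-\partial_t\varphi+A\varphi=N:=L_y(y)-f_y(y)\varphi+\eta\chi\ \text{ in }Q,\qquad\varphi=0\ \text{ on }\Sigma,\qquad\varphi(T)=0,$$

and the functions

$$\psi_j=p_j+\int_\Omega\varphi g_j\,dx,\qquad b=L_{yy}(y)-\varphi f_{yy}(y),\qquad R_j=\int_\Omega b\,g_j^2\,dx.$$

A control $u\in U_{\rm ad}$ is *stationary* if $u_j=\alpha_j$ where $\psi_j>0$ and $u_j=\beta_j$ where $\psi_j<0$. Local minimizers are stationary. A *bang arc* is an interval where the switching function $\psi_j$ does not vanish, and a *singular arc* is an interval where it vanishes identically. The *Legendre condition* holds for $j$ at time $t$ if

$$b(x,t)>0\quad\forall x\in K_j.\tag{1.2}$$

If $L_{yy}\ge c_0>0$ on $K_j$, then (1.2) holds for all admissible controls when $f$ is affine in $y$ on $K_j$, and also when $T$ is small. It does not make (P) convex.

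The analysis of problems without Tikhonov term usually rests on hypotheses about the unknown solution. In the bang-bang case one assumes

$$\operatorname{meas}\{t:|\psi_j(t)|\le\varepsilon\}\le K\varepsilon^\gamma,\tag{1.3}$$

or a related growth condition; see [5], [6], [8], [12]. When singular arcs are allowed, the second order theory assumes finitely many arcs, with singular values away from the bounds; see [1, Hypothesis 3.2] and also [3]. The state error estimate of [5, Theorem 5.6] rests on quadratic growth in the state. Our aim is to show that such properties are typical.

As far as we know, no generic finiteness result for the arcs was available for these problems. For a linear equation with terminal observation, the switching function is analytic in $t$, so switchings can accumulate only at $T$; see [16] and [7]. That argument does not apply to distributed observation, and smoothness of the data alone is not enough (Remark 4.3). Domínguez Corella and Wachsmuth [9] showed that suitable nonsmooth linear perturbations produce bang-bang minimizers, without information on the number of switchings. Under smooth perturbations, singular arcs persist (Remark 5.8).

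For ordinary differential equations, infinitely many switchings can be stable when no Legendre condition is imposed [13], and the generic result of [2] allows countably many. The closest analogue of our results is generic regularity in the obstacle problem [11]. It relies on a comparison principle, which we do not have here.

We prove two main results under (A1)–(A5).

1. For $p=0$ and a residual set of functions $\eta$, every stationary control, for every initial state and all bounds, has finitely many arcs in each compact subinterval of $(0,T)$ on which (1.2) holds. There it satisfies (1.3), for some $\gamma>0$, outside the singular arcs (Corollary 4.2).
2. Fix $\eta$, $y_0$ and the bounds. Among the prices whose optimal controls satisfy (1.2) uniformly, an open and dense set gives a unique optimal control with finitely many arcs in $[0,T]$, nondegenerate switchings and junctions, and quadratic growth (Theorem 5.2).

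The first result does not exclude accumulation of arcs at $0$ or $T$. Neither result decides the question for one prescribed target.

The main idea is the following. Arcs can accumulate only at a point where the control has contact of infinite order with a bound. At such a point, a small smoothing effect bounds the high derivatives of the data by Hölder norms of lower order. A generic smooth function violates these bounds at every point. The argument uses no dependence of the control on the data, which explains why it covers all stationary controls at once.

Section 2 contains the regularity estimates, and section 3 describes stationary controls near a point. The two main results are proved in sections 4 and 5.

## 2. Auxiliary results

We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, $\|\cdot\|$ for $L^2$ norms, and a dot or a prime for time derivatives.

We use the following facts from [5, sections 2 and 3]. Problem (P) has a solution. The functions $y$ and $\varphi$ are bounded in terms of $\|u\|_\infty$, $\|y_0\|_\infty$ and $\|\eta\|_\infty$. The map $u\mapsto y_u$ is of class $C^2$ from $L^\infty(0,T)^m$ into $L^\infty(Q)$, and it turns weak* convergence of sequences into uniform convergence. Consequently $u\mapsto\varphi$ is of class $C^1$ and has the same continuity property. Finally,

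$$J'(u)v=\sum_j\int_0^T\psi_jv_j\,dt,\qquad J''(u)v^2=\int_Qb\,z_v^2\,dx\,dt,\tag{2.1}$$

where $z_v$ is the derivative of $y_u$ in the direction $v$.

Let $E(t)=e^{-tA}$. Its kernel is symmetric and nonnegative, $E(t)1\le1$, and

$$|\partial_t^nE(t,x,x')|\le C_nt^{-n-d/2}e^{-|x-x'|^2/(C_nt)},\qquad0<t\le2T,\ n\ge0;\tag{2.2}$$

see [15, Chapter 6]. We fix an *irrational* number $\nu$ with $0<\nu<\min\{s/2,1/4\}$. By interpolation $g_j\in D(A^\nu)$, so $G_j(t)=E(t)g_j$ satisfies

$$\|G_j^{(n)}(t)\|\le C_nt^{\nu-n},\qquad n\ge1.\tag{2.3}$$

We extend $E$, $G_j$ and $G_j'$ by zero to $t<0$, and set

$$\check E(t)=E(-t),\qquad\mathcal H*F(t)=\int_0^T\mathcal H(t-\sigma)F(\sigma)\,d\sigma,\qquad\mathcal G_jF(t)=\int_t^T(G_j'(\sigma-t),F(\sigma))\,d\sigma.$$

Duhamel's formula gives

$$y=E(t)y_0+E*\Big(\sum_ig_iu_i-f(y)\Big),\qquad\varphi=\check E*N,\qquad\psi_j'=p_j'-(g_j,N)-\mathcal G_jN.\tag{2.4}$$

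Regularity at a single time will be measured as in Calderón and Zygmund [4]. Let $\delta>0$ and $\theta\in[2\delta,T-2\delta]$. Let $I$ be the interval $(\theta-\delta,\theta+\delta)$ or one of its two halves. For $\gamma\ge0$ and a function $F$ with values in a Banach space, $[F]_\gamma$ is the infimum of the numbers $M$ such that

$$\|F(t)-P(t-\theta)\|\le M|t-\theta|^\gamma\quad\text{for a.a. }t\in I$$

for some polynomial $P$ of degree less than $\gamma$ whose coefficients have norm at most $M$. This polynomial is unique, and $P=0$ if $\gamma=0$. We have $[F]_{\gamma'}\le C[F]_\gamma$ for $\gamma'\le\gamma$.

**Lemma 2.1.** *Let $X,Y$ be Banach spaces and $a>0$. Let $\mathcal H:\mathbb R\setminus\{0\}\to\mathcal L(X,Y)$ be smooth, with $\|\mathcal H^{(n)}(t)\|\le C_n|t|^{a-1-n}$ for $0<|t|\le2T$ and $n\ge0$. If $I$ is two-sided and $\gamma+a$ is not an integer, then*

$$[\mathcal H*F]_{\gamma+a}\le C\big([F]_\gamma+\|F\|_{L^\infty(0,T;X)}\big).$$

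*Proof.* Let $M$ be the quantity in parentheses. Cut off $\mathcal H$ smoothly outside $[-T,T]$, extend $F$ by zero, and translate $\theta$ to $0$. Convolution over $\mathbb R$ maps polynomials to polynomials without raising the degree. Subtracting one, we may assume $\|F(\sigma)\|\le CM|\sigma|^\gamma$ on $\mathbb R$. With $n=\lfloor\gamma+a\rfloor$, set

$$P(t)=\sum_{i=0}^n\frac{t^i}{i!}\int\mathcal H^{(i)}(-\sigma)F(\sigma)\,d\sigma.$$

The integrals are bounded by $CM$ because $a-1-i+\gamma>-1$. The region $|\sigma|<2|t|$ contributes at most $CM|t|^{\gamma+a}$ to $\mathcal H*F(t)$ and to each term of $P(t)$. On $|\sigma|>2|t|$, Taylor's formula bounds the integrand of $\mathcal H*F(t)-P(t)$ by $CM|t|^{n+1}|\sigma|^{\gamma+a-n-2}$. Its integral is again at most $CM|t|^{\gamma+a}$. □

The lemma applies to $E$ and $\check E$, on $L^2(\Omega)$ and on $L^\infty(\Omega)$, with any $a\le1$. It applies to $G_j'$ and $\mathcal G_j$ with $a=\nu$. For $\gamma=0$ and $a<1$ it gives Hölder continuity. We will use two variants.

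(a) Let $O'\Subset O$ be neighborhoods of $K_j$ whose closures do not meet the other supports. By (2.2), the kernels $1_{O'}E1_{\Omega\setminus O}$, $1_{\Omega\setminus O}G_j'$ and $1_OG_i'$, $i\ne j$, satisfy the hypothesis for every $a>0$. Hence, to estimate $\mathcal G_jF$, or $E*F$ and $\check E*F$ in $O'$, we need $[F]_\gamma$ only for the restriction of $F$ to $O$.

(b) Suppose $F$ is bounded and locally Lipschitz in $(0,T)$. Take $\zeta\in C_c^\infty(0,T)$ equal to one near $\bar I$. Then $(\mathcal H*F)'-\mathcal H*(\zeta F)'$ is smooth on $\bar I$, with derivatives bounded in terms of $\|F\|_{L^\infty}$. Thus the lemma estimates $(\mathcal H*F)'$ in terms of $F'$.

Below, a map between Banach spaces is called smooth if it is $C^\infty$ and each of its derivatives is bounded on bounded sets. Superposition with $f$, $L$ and their derivatives is smooth on $L^\infty$, and so is the product $L^\infty\times L^2\to L^2$.

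**Lemma 2.2.** *Let $\Phi:[0,T]\times X\to Y$ be smooth, $\gamma\le2\gamma_0$ and $\gamma_1=\min\{\gamma,\gamma_0\}$. If $[F]_{\gamma_1}\le C_0$, then $[\Phi(\cdot,F)]_\gamma\le C(1+[F]_\gamma)$, where $C$ depends on $F$ only through $C_0$.*

*Proof.* Let $P$ be the polynomial of $F$ for the exponent $\gamma_1$. Then

$$\Phi(t,F)=\Phi(t,P)+\partial_F\Phi(t,P)(F-P)+O(|t-\theta|^{2\gamma_1}).$$

Here $2\gamma_1\ge\gamma$, and the derivatives in $t$ of $\Phi(t,P)$ and $\partial_F\Phi(t,P)$ are bounded in terms of $C_0$. □

**Theorem 2.3.** *For every $u\in L^\infty(0,T)^m$ we have $\psi_j\in C^1[0,T]\cap W^{2,\infty}_{\rm loc}(0,T)$ and*

$$\psi_j''=H_j-R_ju_j.\tag{2.5}$$

*On each compact interval $I_0\subset(0,T)$, the functions $H_j$ and $R_j$ are bounded in $C^\nu(I_0)$ in terms of $\|u\|_\infty$, $\|y_0\|_\infty$ and $\|D\|_{C^3}$. The map $u\mapsto(\psi_j,H_j,R_j)$ is of class $C^1$ into $C^1[0,T]\times C^\nu(I_0)^2$.*

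*Proof.* By (2.4) and Lemma 2.1, $y$ and $\varphi$ are locally $C^{3/4}$ in $(0,T)$ with values in $L^\infty(\Omega)$. So are $f(y)$, $N$ and $b$. If $F$ is bounded and locally Hölder continuous, then

$$(E*F)'(t)=E(t)F(t)+\int_0^tE'(t-\sigma)[F(\sigma)-F(t)]\,d\sigma$$

is locally bounded. Therefore $\dot\varphi$ and

$$w:=\dot y-\sum_ig_iu_i=E'(t)y_0+\sum_iG_i'*u_i-(E*f(y))'\tag{2.6}$$

are locally bounded in $L^2(\Omega)$. The same then holds for $\partial_t[f(y)]$ and for

$$\dot N=b\dot y+N_1+\eta'\chi,\qquad N_1=L_{yt}(y)-f_{yt}(y)\varphi-f_y(y)\dot\varphi.\tag{2.7}$$

These bounds involve $D$ only through $\|\eta\|_{C^1}$. By variant (b), $(E*f(y))'$, $\dot\varphi$ and hence $N_1$ are locally $C^{3/4}$ with values in $L^2(\Omega)$, while $w$ and $(\mathcal G_jN)'$ are locally $C^\nu$. Differentiating the last identity in (2.4) gives (2.5) with

$$H_j=\xi_j-(g_j,bw+N_1)-(\mathcal G_jN)',\qquad\xi_j:=p_j''-\chi_j\eta'.\tag{2.8}$$

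Starting from the $C^1$ map $u\mapsto(y,\varphi)$, each step has applied a continuous affine map, a product or a smooth superposition. This gives the bounds and the differentiability. □

In particular, if $u_k\overset*\rightharpoonup u$ and $p_k\to p$, then

$$\psi_{k,j}\to\psi_j\ \text{ in }C^1[0,T],\qquad b_k\to b\ \text{ in }L^\infty(Q),\qquad H_{k,j}\to H_j\ \text{ in }C(I_0).\tag{2.9}$$

The last convergence holds in distributions by (2.5), and then uniformly by the Hölder bound.

We say that $I$ is *suitable* for $j$ if it is two-sided or if (S) holds for $j$. The next lemma shows that $H_j-\xi_j$ is more regular at $\theta$ than $u_j$, with an estimate that is linear in the highest norm.

**Lemma 2.4.** *Let $I$ be suitable for $j$. Let $\gamma,\gamma_0$ be nonnegative integer multiples of $\nu$ with $\gamma+\nu\le2\gamma_0$, and let $\gamma_1=\min\{\gamma,\gamma_0\}$. Suppose*

$$\|u\|_\infty+\|y_0\|_\infty+[u_j]_{\gam_1}+\|\eta\|_{C^{1+\gamma_1}}\le C_0,\qquad1+[u_j]_\gamma+\|\eta\|_{C^{1+\gamma}}\le M.$$

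*Then $[H_j-\xi_j]_{\gamma+\nu}+[R_j]_{\gamma+\nu}\le CM$. The constant depends on $C_0$, $\gamma_0$ and $\delta$, but not otherwise on $u$, $y_0$, $D$ or $\theta$.*

*Proof.* Suppose first that $I$ is two-sided. Consider $W=(y,\varphi,w,\dot\varphi)$, with values in $L^\infty(O)^2\times L^2(O)^2$ for a small neighborhood $O$ of $K_j$. The previous proof gives $[W]_0\le C$.

In $O$, the functions $g_ju_j-f(y)$ and $N$, with values in $L^\infty(O)$, and $\partial_t[f(y)]$ and $\dot N$, with values in $L^2(O)$, are smooth functions of $(t,W,u_j,\eta,\eta')$. By Lemma 2.2, a bound for $[W]_{\gamma'}$ with $\gamma'\le\gamma$ gives bounds for these four functions with the exponent $\gamma'$. Lemma 2.1, with variants (a) and (b), applied to (2.4) and (2.6), then bounds $[W]_{\gamma'+\nu}$ on a smaller neighborhood. It also bounds $[(\mathcal G_jN)']_{\gamma'+\nu}$. No exponent $\gamma'+\nu$ is an integer, because $\nu$ is irrational.

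We apply this step for $\gamma'=0,\nu,\dots,\gamma$. The resulting bounds are of size $C$ as long as $\gamma'\le\gamma_1$, and of size $CM$ afterwards. A last application of Lemma 2.2 to $b$ and $bw+N_1$, together with (2.8), proves the claim.

Now assume (S). Differentiate the state and adjoint equations in $x$ and use the interior $L^q$ estimates [14, Chapter IV]. This bounds $W=(y,\varphi)$ in $L^\infty(I;C^n(\bar O)^2)$ for every $n$. In $O$ we have

$$\dot y=g_ju_j-Ay-f(y),\qquad\dot\varphi=A\varphi-N,$$

and the right-hand sides are smooth maps from $C^{n+2}(\bar O)^2$ into $C^n(\bar O)$. Lemma 2.2 and integration from $\theta$ pass from $[W]_{\gamma'}$ to $[W]_{\gamma'+\nu}$, at the cost of two derivatives in $x$. This works on either half of the interval and gives bounds of the same sizes as before. Finally, $w=-Ay-f(y)$ and $(\mathcal G_jN)'=-(Ag_j,\dot\varphi)$. Thus $H_j-\xi_j$ and $R_j$ are smooth functions of $(t,W,\eta)$, and Lemma 2.2 concludes the proof. □

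## 3. Local structure of stationary controls

Let $u$ be stationary. We fix $j$ and omit it from the notation. For $c\in\{\alpha,\beta\}$ put $h_c=H-cR$. At times where $R>0$, (2.5) gives $h_\beta\le\psi''\le h_\alpha$ and

$$\psi''=h_\alpha\ \text{ in }\{\psi>0\},\qquad\psi''=h_\beta\ \text{ in }\{\psi<0\},\qquad u=H/R\ \text{ a.e. in }\{\psi=0\}.\tag{3.1}$$

**Definition 3.1.** *A time $\theta\in(0,T)$ is a flat point of $u_j$ if there are $c\in\{\alpha_j,\beta_j\}$, $C>0$ and a suitable interval $I$ such that*

$$|u_j-c|\le C|h_c|\ \text{ a.e. in }I,\qquad h_c(t)=O(|t-\theta|^n)\ \text{ in }I\text{ for every }n.\tag{3.2}$$

**Theorem 3.2.** *Let (1.2) hold at $\theta\in(0,T)$, and suppose that $\theta$ is not a flat point. Then, on each side of $\theta$, there is an open interval with endpoint $\theta$ on which one of the following holds:*

1. *$|\psi(t)|\ge c_0|t-\theta|^n$ for some $c_0>0$ and some integer $n\ge1$;*
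2. *$\psi=0$ and $\alpha<u=H/R<\beta$.*

For actuators with a jump, Lemma 2.4 needs information on both sides of $\theta$. The following two lemmas will provide it.

**Lemma 3.3.** *Assume (J). Let $\tilde b\ge b_0>0$ be Lipschitz in $\bar\Omega$, let $0<T_1<T$, and set*

$$k(\tau)=\int_0^{T_1}(G'(\sigma+\tau),\tilde bG(\sigma))\,d\sigma.$$

*Then there is $c_0>0$ such that $k(\tau)-k(0)\ge c_0\sqrt\tau$ for small $\tau>0$.*

*Proof.* Let $r(\tau)=(g,g-G(\tau))$. By the spectral theorem,

$$\|g-G(\tau)\|^2+\tau\|\nabla G(\tau)\|^2\le Cr(\tau).$$

We bound $r$ from below with the Modica–Mortola argument. Let $\Phi$ be a primitive of $l\mapsto\operatorname{dist}(l,\mathbb R\setminus(l_1,l_2))$. Then $\Phi'(G(\tau))\le|g-G(\tau)|$ in $B$, and hence

$$\int_B|\nabla\Phi(G(\tau))|\,dx\le Cr(\tau)/\sqrt\tau.$$

As $\tau\to0$, $\Phi(G(\tau))$ converges in $L^1(B)$ to the nonconstant function $\Phi(g)$. By the Poincaré inequality, the left-hand side stays away from zero. Thus $r(\tau)\ge c_1\sqrt\tau$ with $c_1>0$.

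Write $\Delta\phi=\phi(x)-\phi(x')$. By the symmetry of the kernel,

$$(\phi,g-G(\tau))=\frac12\iint E(\tau,x,x')\,\Delta\phi\,\Delta g\,dx\,dx'+\int_\Omega(1-E(\tau)1)\,\phi g\,dx.$$

Use this with $\phi=g$ and with $\phi=\tilde bg$, noting that $\Delta(\tilde bg)=\tilde b(x)\Delta g+g(x')\Delta\tilde b$. The Cauchy–Schwarz inequality and (2.2) yield

$$(\tilde bg,g-G(\tau))\ge b_0r(\tau)-C\sqrt{\tau r(\tau)}\ge\tfrac12b_0c_1\sqrt\tau\tag{3.3}$$

for small $\tau$.

Next, an integration by parts in $\sigma$ gives

$$2k(\tau)=\Big[(G(\sigma+\tau),\tilde bG(\sigma))\Big]_0^{T_1}+\int_0^{T_1}\mathfrak b(G(\sigma),G(\sigma+\tau))\,d\sigma,$$

where $\mathfrak b(\phi_1,\phi_2)=\int_\Omega\mathbf a\nabla\tilde b\cdot(\phi_2\nabla\phi_1-\phi_1\nabla\phi_2)\,dx$. This form is antisymmetric, so its second argument may be replaced by $G(\sigma+\tau)-G(\sigma)$. By (2.3) and $\|\nabla E(\sigma)\phi\|\le C\sigma^{-1/2}\|\phi\|$, the integrand is bounded by $C\sigma^{-1/2}\min\{\tau^\nu,\tau\sigma^{\nu-1}\}$. Therefore

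$$2(k(\tau)-k(0))=(\tilde bg,g-G(\tau))+O(\tau^{1/2+\nu}),$$

and (3.3) finishes the proof. □

**Lemma 3.4.** *Assume (J). Let (1.2) hold at $\theta$, and let $\psi(\theta)=\psi'(\theta)=h_\alpha(\theta)=0$. Then it is impossible that $\psi\ge0$ on one side of $\theta$ and $\psi<0$ on the other.*

*Proof.* Suppose the contrary, and let $I_+$ be the half of a small interval $I$ on which $\psi\ge0$. Write

$$u=c+\varsigma1_{\{t>\theta\}}+\mu,$$

where the step function $c+\varsigma1_{\{t>\theta\}}$ equals $\alpha$ in $I_+$ and $\beta$ on the other side. Then $\mu=0$ in $I\setminus I_+$, and $0\le\mu\le Ch_\alpha^+$ in $I_+$ by (3.1).

The interior gradient estimates for $y$ and $\varphi$ [14, §III.11] show that $b(\cdot,\theta)$ is Lipschitz near $K_j$. Choose $\tilde b$ as in Lemma 3.3, equal to $b(\cdot,\theta)$ in a neighborhood $O$ of $K_j$, and take $T_1=T-\theta$.

Assume that $|\mu|\le C|t-\theta|^\gamma$, where $\gamma+\nu<3/4$. This is true for $\gamma=0$. We use (2.6), (2.7), Lemma 2.1 and the $C^{3/4}$ bounds from the proof of Theorem 2.3. They give, in $L^2(O)$,

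$$\big[w-\varsigma(G(t-\theta)-g)1_{\{t>\theta\}}\big]_{\gamma+\nu}<\infty,\qquad\big[\dot N-\varsigma\tilde bG(t-\theta)\big]_\gamma<\infty.$$

Hence (2.8) and Lemma 2.1 imply $[h_\alpha-\varsigma\Xi]_{\gamma+\nu}<\infty$, where

$$\Xi(t)=-(\tilde bg,G(t-\theta)-g)1_{\{t>\theta\}}-\int_{\max\{t,\theta\}}^T(G'(\sigma-t),\tilde bG(\sigma-\theta))\,d\sigma.$$

For $\tau>0$ we have $\Xi(\theta-\tau)=-k(\tau)$. An integration by parts gives $\Xi(\theta+\tau)-\Xi(\theta)=k(\tau)-k(0)+O(\tau)$. Since $\varsigma\operatorname{sign}(t-\theta)=\alpha-\beta$ in $I_+$, Lemma 3.3 yields

$$h_\alpha(t)\le-c_0(\beta-\alpha)|t-\theta|^{1/2}+C|t-\theta|^{\gamma+\nu}$$

for $t\in I_+$ near $\theta$. In particular $|\mu|\le C|t-\theta|^{\gamma+\nu}$.

We repeat the argument until $1/2<\gamma+\nu<3/4$. Then $\psi''\le h_\alpha<0$ in $I_+$ near $\theta$. Since $\psi(\theta)=\psi'(\theta)=0$, this gives $\psi<0$ there, a contradiction. □

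*Proof of Theorem 3.2.* We may assume $\psi(\theta)=\psi'(\theta)=0$. By (3.1) and strict convexity, we have the following property.

(∗) If $h_\alpha>0$ in an open interval, then $\psi$ cannot be positive between two of its zeros in the closure of that interval. If $h_\beta<0$, it cannot be negative between two such zeros.

Thus, if $h_\beta<0<h_\alpha$ on one side of $\theta$, then on a smaller interval on that side $\psi$ is positive, negative or identically zero.

Suppose first that $h_\alpha(\theta)h_\beta(\theta)\ne0$. If the two factors have the same sign, then $\psi''$ has that sign and stays away from zero, so the first alternative holds with $n=2$. If they have opposite signs, (∗) and (3.1) give the first alternative with $n=2$ or the second one.

By symmetry, it remains to consider $h_\alpha(\theta)=0$. Then $h_\beta<0$ near $\theta$. By (∗), on each side either $\psi<0$, which gives the first alternative with $n=2$, or $\psi\ge0$. Consider a side of the latter kind. Using Lemma 3.4 in case (J), we find a suitable interval $I$ that includes this side and on which $\psi\ge0$. By (3.1),

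$$0\le u-\alpha\le C|h_\alpha|\quad\text{a.e. in }I.$$

Let $\gamma\ge0$ be a multiple of $\nu$ with $u-\alpha=O(|t-\theta|^\gamma)$. Lemma 2.4 gives $[h_\alpha]_{\gamma+\nu}<\infty$. If the corresponding polynomial vanishes, then $h_\alpha$ and $u-\alpha$ are $O(|t-\theta|^{\gamma+\nu})$, and we continue. Since $\theta$ is not flat, this process stops. We obtain

$$h_\alpha(t)=a(t-\theta)^n+o(|t-\theta|^n)\quad\text{in }I,\qquad a\ne0.$$

So $h_\alpha$ has a strict sign on the side considered, near $\theta$. It cannot be negative, because $\psi''\le h_\alpha$ and $\psi\ge0$. By (∗), either $\psi=0$ there and the second alternative holds, or $\psi>0$, $\psi''=h_\alpha$, and the first one holds with the exponent $n+2$. □

## 4. Finiteness of the number of arcs for generic data

Let $\mathcal D=C^\infty[0,T]\times C^\infty[0,T]^m$, with its Fréchet topology. Let $\mathcal X$ be either the subspace of pairs $(\eta,0)$ or the subspace of pairs $(0,p)$. A subset of $\mathcal X$ is residual if it contains a countable intersection of open dense sets. Residual sets are dense by Baire's theorem.

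**Theorem 4.1.** *Let $\mathcal P$ be a countable union of bounded subsets of $\mathcal D$. There is a residual set $\mathcal R\subset\mathcal X$ with the following property. For every $D\in\mathcal R+\mathcal P$, every $y_0\in L^\infty(\Omega)$ and all bounds $\alpha_j<\beta_j$, no component of a stationary control has a flat point.*

*Proof.* Write $\mathcal P$ as an increasing union of bounded sets $\mathcal P_n$. Let $\mathcal B_n$ consist of the $D_1\in\mathcal X$ such that some problem with

$$D\in D_1+\mathcal P_n,\qquad\|y_0\|_\infty\le n,\qquad|\alpha_i|,|\beta_i|\le n\ \ \forall i,$$

has a stationary control with a flat point for which (3.2) holds with $C=n$ and $\delta=1/n$. It is enough to show that each $\mathcal B_n$ is nowhere dense.

Fix $D_0\in\mathcal X$ and an integer $n_0\ge3$. Choose a multiple $\gamma_0>n_0$ of $\nu$ and an integer $n_1>2\gamma_0+2$. According to the choice of $\mathcal X$, define for $\Lambda\ge1$

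$$D_\Lambda=(\Lambda^{-\gamma_0-1}\sin\Lambda t,\,0)\qquad\text{or}\qquad D_\Lambda=\big(0,\,\Lambda^{-\gamma_0-2}\cos(\Lambda t)(1,\dots,1)\big).$$

Then $D_\Lambda\to0$ in $C^{n_0}$. We will show that, for large $\Lambda$, the open set

$$\mathcal W_\Lambda=\{D_1\in\mathcal X:\|D_1-D_0-D_\Lambda\|_{C^{n_1}}<1\}$$

does not meet $\mathcal B_n$. Since $D_0$ and $n_0$ are arbitrary, this proves the theorem.

Suppose that $D_1\in\mathcal W_\Lambda\cap\mathcal B_n$, and let $D$, $u$, $j$, $\theta$, $c$, $I$ be as in the definition of $\mathcal B_n$. The constants below are independent of these objects and of $\Lambda$. By (2.8),

$$\xi_j=-c'\Lambda^{-\gamma_0}\cos\Lambda t+\xi^0,\qquad\|\xi^0\|_{C^{n_1-2}}\le C,\tag{4.1}$$

where $c'=\chi_j\neq 0$ or $c'=1$. Put $M_\gamma=\Lambda^{(\gamma-\gamma_0)^+}$. For $\gamma\le2\gamma_0$ we have $[\xi_j]_\gamma+\|\eta\|_{C^{1+\gamma}}\le CM_\gamma$.

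We claim that, for $\gamma=0,\nu,\dots,2\gamma_0-\nu$,

$$|u_j-c|\le CM_\gamma|t-\theta|^\gamma\ \text{ a.e. in }I,\qquad[h_c-\xi_j]_{\gamma+\nu}\le CM_\gamma.\tag{4.2}$$

The first inequality holds for $\gamma=0$. If it holds up to $\gamma$, then Lemma 2.4 gives the second one, because $M_{\gamma_1}=1$. It follows that $[h_c]_{\gamma+\nu}\le CM_{\gamma+\nu}$. The polynomial of $h_c$ vanishes, since $\theta$ is flat. Hence (3.2) gives the first inequality for $\gamma+\nu$, and the claim follows by induction.

Now let $l$ be one of the two smallest integers greater than $\gamma_0$. Let $\gamma$ be the multiple of $\nu$ with $\gamma<l<\gamma+\nu$. Then $\gamma_0\le\gamma\le2\gamma_0-\nu$. By flatness, the polynomial of $h_c-\xi_j$ is the Taylor polynomial of $-\xi_j$. Thus (4.2) implies

$$|\xi_j^{(l)}(\theta)|\le C\Lambda^{\gamma-\gamma_0}.$$

Together with (4.1), this gives $|\cos^{(l)}(\Lambda\theta)|\le C\Lambda^{\gamma-l}$. The two values of $l$ are consecutive, so

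$$|\sin\Lambda\theta|+|\cos\Lambda\theta|\le C\Lambda^{-\varepsilon_0}$$

for some fixed $\varepsilon_0>0$. This is false for large $\Lambda$. □

**Corollary 4.2.** *Let $D\in\mathcal R+\mathcal P$; for instance, let $p=0$ and let $\eta$ belong to the residual set obtained for $\mathcal P=\{0\}$. Let $u$ be stationary, for any initial state and any bounds. Let $I_0\subset(0,T)$ be a compact interval on which (1.2) holds for $j$. Then finitely many points divide $I_0$ into open intervals, on each of which*

$$\psi_j>0,\qquad\text{or}\qquad\psi_j<0,\qquad\text{or}\qquad\psi_j=0\ \text{ and }\ \alpha_j<u_j<\beta_j.$$

*On each of them, $u_j$ is Hölder continuous up to the endpoints. Moreover, there are $K,\gamma>0$ such that*

$$\operatorname{meas}\{t\in I_0:0<|\psi_j(t)|\le\varepsilon\}\le K\varepsilon^\gamma\quad\forall\varepsilon>0.$$

*Proof.* By Theorem 4.1, Theorem 3.2 applies at every point of $I_0$. Choose a finite cover by the resulting neighborhoods. On singular arcs, $u_j=H_j/R_j$ is Hölder continuous. An interval of the first kind contributes at most $(\varepsilon/c_0)^{1/n}$ to the measure, and one of the second kind contributes nothing. □

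*Remark 4.3.* The word generic cannot be omitted. Take $m=1$, $f=0$, $y_0=0$, $p=0$, $\alpha=0$ and $\beta=1$. Choose nonnegative $u,\psi\in C_c^\infty(0,T)$ with $u<1$ and $u\psi=0$, and put $L=\frac12(y-y_u)^2$. The Volterra convolution equation $\chi_1\eta+\mathcal G_1(\eta\chi)=-\psi'$ has a solution $\eta\in C^\infty[0,T]$. By (2.4), $\psi$ is then the switching function of $u$. By strict convexity, $u$ is the unique solution of (P), and (1.2) holds. We may take $u$ and $\psi$ positive on two interlacing infinite sequences of intervals.

## 5. Generic nondegeneracy and quadratic growth

In this section $\eta$, $y_0$ and the bounds are fixed. We write $(\mathrm P_p)$ and $J_p$ to indicate the price, and a solution means a global minimizer. Let $\mathcal O$ be the set of $p\in C^\infty[0,T]^m$ such that every solution of $(\mathrm P_p)$ satisfies

$$\inf_{K_j\times(0,T)}b>0,\qquad1\le j\le m.\tag{5.1}$$

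If $p_k\to p$, the weak* limits of solutions of $(\mathrm P_{p_k})$ solve $(\mathrm P_p)$. Hence $\mathcal O$ is open by (2.9). It is the whole space in the cases mentioned after (1.2).

For $v\in L^\infty(0,T)^m$ we write $V(t)=\int_0^tv\,d\sigma$. The growth condition we consider is

$$\exists\kappa>0:\quad J_p(\bar u+v)\ge J_p(\bar u)+\kappa\|V\|^2\quad\text{whenever }\bar u+v\in U_{\rm ad}.\tag{5.2}$$

It implies that $\bar u$ is the unique solution.

**Definition 5.1.** *A stationary control has finite structure if, for every $j$:*

- *$\psi_j(0)\psi_j(T)\ne0$;*
- *the zero set of $\psi_j$ consists of finitely many isolated points and of a finite union $Z_j$ of closed intervals of positive length;*
- *the restriction of $u_j$ to $Z_j$ is continuous, and takes values in $(\alpha_j,\beta_j)$ except at finitely many points.*

*It is regular if, in addition, the isolated zeros are simple and $\alpha_j<u_j<\beta_j$ on all of $Z_j$.*

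**Theorem 5.2.** *There is an open and dense subset $\mathcal O_*$ of $\mathcal O$ such that, for $p\in\mathcal O_*$, problem $(\mathrm P_p)$ has a unique solution $\bar u$. This solution is regular, and there is $\kappa'>0$ such that*

$$J_p(u)\ge J_p(\bar u)+\kappa'\|y_u-y_{\bar u}\|_{L^2(Q)}^2\quad\forall u\in U_{\rm ad}.\tag{5.3}$$

*For each $j$, the number and the types of the arcs are locally constant in $\mathcal O_*$, and their endpoints depend continuously on $p$.*

The proof requires five lemmas. The first one is a form of the Goh transformation; compare [1], [3].

**Lemma 5.3.** *We have $J_p''(u)v^2=\mathcal Q_u(V)$, where $\mathcal Q_u$ is a bounded quadratic form on $L^2(0,T)^m$ and*

$$\mathcal Q_u(V)-\sum_j\int_0^TR_jV_j^2\,dt$$

*is weakly sequentially continuous. If $u_k$ is stationary for $p_k$, and both $u_k$ and $u_k+v_k\in U_{\rm ad}$ converge weakly\* to $u$, then*

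$$J_{p_k}(u_k+v_k)-J_{p_k}(u_k)=\sum_j\int_0^T|\psi_{k,j}v_{k,j}|\,dt+\tfrac12\mathcal Q_u(V_k)+o(\|V_k\|^2).\tag{5.4}$$

*Moreover, (5.2) implies (5.3).*

*Proof.* The linearized state satisfies

$$z_v+E*(f_y(y_u)z_v)=\sum_i(g_iV_i+G_i'*V_i).$$

The Volterra operator on the left is invertible on $L^2(Q)$, and convolution with $E$ is compact there. The maps $V_i\mapsto G_i'*V_i$ are compact because $G_i'\in L^1(0,T;L^2(\Omega))$. Hence $z_v=S_uV$, where $S_uV-\sum_ig_iV_i$ is compact in $V$, and $S_u$ depends continuously in operator norm on $y_u\in L^\infty(Q)$.

By (2.1), $\mathcal Q_u(V)=\int_Qb(S_uV)^2$ has the stated form and depends continuously on $u$ for weak* convergence. Taylor's formula gives (5.4). Finally, $\|y_{\bar u+v}-y_{\bar u}\|\le C\|V\|$, because $S_u$ is bounded uniformly on $U_{\rm ad}$. □

The next lemma uses Alexandrov's theorem in the manner familiar from finite-dimensional optimization; see [10].

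**Lemma 5.4.** *For every $p_0\in\mathcal O$ there are polynomials $q$, arbitrarily small in $C^\infty[0,T]^m$, such that $(\mathrm P_{p_0+q})$ has a solution satisfying (5.2).*

*Proof.* Let $\Pi_n$ be the orthogonal projection of $L^2(0,T)^m$ onto the polynomials of degree at most $n$. We claim that, for some $n$,

$$J_p(\bar u+v)-J_p(\bar u)+n\|\Pi_nV\|^2\ge\tfrac1n\|V\|^2\tag{5.5}$$

whenever $\|p-p_0\|_\infty\le1/n$, $\bar u$ solves $(\mathrm P_p)$ and $\bar u+v\in U_{\rm ad}$.

Otherwise, take counterexamples $p_n$, $\bar u_n$, $v_n$. Since the difference of costs is nonnegative, $V_n/\|V_n\|\rightharpoonup0$. The $V_n$ lie in a compact subset of $L^2$, so $V_n\to0$. Along a subsequence, $\bar u_n$ converges weakly* to a solution $u$ of $(\mathrm P_{p_0})$. Now (5.4) gives $\limsup\mathcal Q_u(V_n/\|V_n\|)\le0$. This contradicts (5.1) and Lemma 5.3.

Consider the finite-dimensional space of polynomials $q$ of degree at most $n+1$ with $q(T)=0$. On it, the function $\mathcal V(q)=\min J_{p_0+q}$ is concave and Lipschitz. By Alexandrov's theorem, it has a second order expansion at almost every $q$. Fix a small $q$ of this kind, set $p=p_0+q$, and let $\bar u$ solve $(\mathrm P_p)$. For some $C>0$ and every $\tilde q$ in this space,

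$$J_p(\bar u+v)+\int_0^T\tilde q\cdot(\bar u+v)\,dt\ge\mathcal V(q+\tilde q)\ge J_p(\bar u)+\int_0^T\tilde q\cdot\bar u\,dt-C\|\tilde q'\|^2.$$

We have $\int\tilde q\cdot v=-\int\tilde q'\cdot V$. The choice $\tilde q'=\Pi_nV/(2C)$ gives

$$J_p(\bar u+v)-J_p(\bar u)\ge\|\Pi_nV\|^2/(4C).$$

Together with (5.5), this proves (5.2). □

**Lemma 5.5.** *The set $\mathcal O_1$ of prices in $\mathcal O$ for which all solutions satisfy $\psi_j(0)\psi_j(T)\ne0$, $1\le j\le m$, is open and dense in $\mathcal O$.*

*Proof.* Openness follows from (2.9), so we may treat one index $j$ at a time. Since $\psi_j(T)=p_j(T)$, only $t=0$ needs an argument.

We first show that the open condition "$(\psi_j(0),\psi_j'(0))\ne(0,0)$ for all solutions" is dense. By Lemma 5.4, we may start from a price $p$ whose solution $\bar u$ satisfies (5.2), and assume that $\bar\psi_j'(0)=0$. Take a smooth $q$ whose only nonzero component is $q_j$, with $q(T)=0$ and $q_j'(0)=\|q'\|_\infty=1$. Let $\bar u+v$ solve $(\mathrm P_{p+\varepsilon q})$. From (5.2),

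$$\|V\|\le\varepsilon\|q'\|/\kappa.$$

Let $\phi$ be the new switching function minus $\bar\psi$. Then $\phi(T)=0$, and $\phi_iv_i\le0$ for every $i$ by stationarity. Put

$$\mathcal M=\sup_t\int_0^T|t-\sigma|^{\nu-1}|V(\sigma)|\,d\sigma.$$

By (2.3), (2.4) and Gronwall's lemma, the differences of the states and of the adjoint states satisfy

$$\Big\|y(t)-\bar y(t)-\sum_ig_iV_i(t)\Big\|+\|\varphi(t)-\bar\varphi(t)\|\le C\mathcal M.$$

Moreover, $N-\bar N=\hat b(y-\bar y)-f_y(y)(\varphi-\bar\varphi)$, where $\hat b\to\bar b$ uniformly as $\varepsilon\to0$. Thus, for small $\varepsilon$, (2.4) and (5.1) give

$$\phi_i'=\varepsilon q_i'-\hat R_iV_i+e_i,\qquad\hat R_i\ge c_0>0,\qquad\|e\|_\infty\le C\mathcal M.$$

Let $\lambda=(\varepsilon+\|e\|_\infty)/c_0$. Then $\phi_i'<0$ where $V_i>\lambda$, whereas

$$-\int_0^T\phi_i'(V_i-\lambda)^+\,dt=\int_{\{V_i>\lambda\}}\phi_iv_i\,dt\le0.$$

Hence $V_i\le\lambda$, and similarly $V_i\ge-\lambda$. Splitting the integral in $\mathcal M$ at $|t-\sigma|=\delta$, we get

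$$\|e\|_\infty\le C\delta^\nu(\varepsilon+\|e\|_\infty)+C\delta^{\nu-1/2}\varepsilon\|q'\|.$$

Choose $\delta$ small, and then $q$ with $\|q'\|$ small. This gives $\|e\|_\infty\le\varepsilon/2$. Since $V(0)=0$, we obtain $\phi_j'(0)\ge\varepsilon/2$ for all small $\varepsilon$, as desired.

Finally, take a price in this open dense set whose solution $\bar u$ is unique. If $\bar\psi_j(0)=0$, then $\bar\psi_j$ has a strict sign in some interval $(0,\delta)$. Add to $p_j$ a small smooth function with that sign, nonzero at $0$ and supported in $[0,\delta)$. The added cost is minimized over $U_{\rm ad}$ by $\bar u$. Hence $\bar u$ remains the unique solution, and now $\psi_j(0)\ne0$. □

**Lemma 5.6.** *Let $\bar u$ have finite structure and satisfy (5.1) and (5.2). Let $u_k$ be stationary for $p_k\to p$, with $u_k\overset*\rightharpoonup\bar u$. Suppose that there are $\delta>0$ and $\lambda_k\to1$ such that, for every $j$ and every isolated zero $t_*$ of $\bar\psi_j$, some sequence $t_k\to t_*$ satisfies*

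$$\frac{\psi_{k,j}(t_k+\sigma)}{\bar\psi_j(t_*+\sigma)}\ge\lambda_k\quad\text{for }0<|\sigma|<\delta.\tag{5.6}$$

*Then, for large $k$, $u_k$ satisfies (5.2) for the price $p_k$.*

*Proof.* Otherwise, along a subsequence, there are $v_k\ne0$ with $u_k+v_k\in U_{\rm ad}$ and

$$J_{p_k}(u_k+v_k)-J_{p_k}(u_k)\le o(\rho_k^2),\qquad\rho_k=\|V_k\|.$$

Every weak* limit of $u_k+v_k$ solves $(\mathrm P_p)$ and so equals $\bar u$. Thus $\rho_k\to0$. By (5.4), we may assume

$$V_k/\rho_k\rightharpoonup V,\qquad\rho_k^{-2}\sum_j\int_0^T|\psi_{k,j}v_{k,j}|\,dt\to\ell<\infty,\qquad\ell+\tfrac12\limsup\mathcal Q_{\bar u}(V_k/\rho_k)\le0.$$

Lemma 5.3 and (5.1) then imply

$$V\ne0,\qquad\ell+\tfrac12\mathcal Q_{\bar u}(V)\le0.\tag{5.7}$$

On compact subsets of $\{\bar\psi_j\ne0\}$, the $L^1$ norm of $v_{k,j}$ is $O(\rho_k^2)$. So $V_j$ is constant on each component of this set and vanishes on the first one. Also, $V_{k,j}/\rho_k\to V_j$ locally uniformly there.

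We now construct admissible variations $\hat v_k$ of $\bar u$. Decreasing $\delta$, we assume that the closed $\delta$-neighborhoods of the isolated zeros of $\bar\psi_j$ are disjoint and contained in $(0,T)\setminus Z_j$.

Near an isolated zero $t_*$, start from $v_{k,j}(\cdot+t_k-t_*)$ on $(t_*-\delta,t_*+\delta)$. By (5.6), this is an admissible variation of $\bar u_j$. If it takes both signs, discard whichever of its positive and negative parts has the smaller integral, and scale down the other so that the total integral is unchanged. Call the result $\hat v_{k,j}$. It has one sign. Its integral, divided by $\rho_k$, tends to the jump of $V_j$ at $t_*$, and this mass concentrates at $t_*$.

On each component of $Z_j$, choose a $C^1$ function $W_j$ whose end values are the values of $V_j$ on the adjacent bang arcs. We also require $W_j'$ to have compact support in $\{\alpha_j<\bar u_j<\beta_j\}$. Such functions are dense in $L^2(Z_j)$. Set $\hat v_{k,j}=\rho_kW_j'$ in $Z_j$, and $\hat v_{k,j}=0$ at all remaining times. Extend $W_j$ by $V_j$ outside $Z_j$.

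For large $k$, $\bar u+\hat v_k\in U_{\rm ad}$. The primitives of $\hat v_k/\rho_k$ converge boundedly almost everywhere to $W$. By (5.6),

$$\limsup\rho_k^{-2}\sum_j\int_0^T|\bar\psi_j\hat v_{k,j}|\,dt\le\ell.$$

Now (5.2) and (5.4) give $\kappa\|W\|^2\le\ell+\frac12\mathcal Q_{\bar u}(W)$. Letting $W\to V$ contradicts (5.7). □

**Lemma 5.7.** *Let $\bar u$ be stationary for $p$, have finite structure and satisfy (5.1). Then, for small $\varepsilon>0$, there are smooth prices $p_\varepsilon$ and regular stationary controls $u_\varepsilon$ such that $p_\varepsilon\to p$ in $C^\infty$ and $u_\varepsilon\to\bar u$ in $L^\infty$ as $\varepsilon\to0$. They satisfy (5.6) with $t_k=t_*$ and $\lambda_k=1$.*

*Proof.* We first move the singular values away from the bounds, in a way compatible with a smooth price. Let $X=\prod_jC(Z_j)$, whose elements are extended by zero. Define $\Theta:X\to X$ by letting $\Theta(v)_j$ be the restriction to $Z_j$ of $\psi_j''$, computed for the control $\bar u+v$ and the price $p$. By Theorem 2.3, $\Theta$ is of class $C^1$, $\Theta(0)=0$, and $\Theta'(0)$ is a compact perturbation of $v\mapsto(-R_jv_j)_j$. Hence its range is closed and has finite codimension.

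Call an element of $X$ smooth if it is $C^\infty$ on each closed arc. Smooth elements are dense, so the range has a finite-dimensional complement consisting of smooth elements. Projecting along this complement shows that smooth elements are dense in the range. By the open mapping theorem, there is $v^1\in X$ such that $\Theta'(0)v^1$ is smooth and

$$\Big|\bar u_j+v_j^1-\frac{\alpha_j+\beta_j}2\Big|\le\frac{\beta_j-\alpha_j}4\quad\text{on }Z_j.\tag{5.8}$$

Let $Y$ be the span of the complement and of $\Theta'(0)v^1$. The map $(v,\sigma)\mapsto\Theta(v)-\sigma$, from $X\times Y$ to $X$, has a surjective derivative at the origin. By Lyusternik's theorem, there are $v_\varepsilon=\varepsilon v^1+o(\varepsilon)$ with $\Theta(v_\varepsilon)\in Y$. By (5.8), $u_\varepsilon=\bar u+v_\varepsilon$ satisfies $\alpha_j<u_{\varepsilon,j}<\beta_j$ on $Z_j$ for small $\varepsilon$.

Let $\bar\psi+\Delta_\varepsilon$ be the switching function of $u_\varepsilon$ for the price $p$. Restrict each $\Delta_{\varepsilon,j}$ to the zero set of $\bar\psi_j$. Since $\Theta(v_\varepsilon)\in Y$, these restrictions lie in a fixed finite-dimensional space of functions that are smooth on each arc. A linear extension operator from this space into $C^\infty[0,T]^m$ gives extensions $q_\varepsilon=\varepsilon q^1+o(\varepsilon)$, the expansion being valid in every $C^n$. Then $\phi_\varepsilon=\Delta_\varepsilon-q_\varepsilon$ satisfies $\|\phi_\varepsilon\|_{C^1}<M\varepsilon$ for some $M$, and $\phi_{\varepsilon,j}=0$ wherever $\bar\psi_j=0$.

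Choose smooth functions $\pi_j$ vanishing near $Z_j$, as follows. Near an isolated zero $t_*$, let $\pi_j=\pm M(t-t_*)$ if $\bar\psi_j$ changes sign, and $\pi_j=\pm M$ otherwise. In both cases, $\pi_j$ is given the sign of $\bar\psi_j$. For the price $p_\varepsilon=p-q_\varepsilon+\varepsilon\pi$, the switching function of $u_\varepsilon$ is

$$\psi_\varepsilon=\bar\psi+\phi_\varepsilon+\varepsilon\pi.$$

Its $j$th component vanishes on $Z_j$. It remains to check its sign outside $Z_j$.

Near an isolated zero, $\phi_{\varepsilon,j}+\varepsilon\pi_j$ has the sign of $\bar\psi_j$. Thus (5.6) holds, and the zero either becomes simple or disappears.

Let $\theta$ be an endpoint of a component of $Z_j$, and suppose for instance that $\bar u_j=\alpha_j$ on the adjacent bang arc. There $\psi_{\varepsilon,j}''=h_{\alpha,\varepsilon}$, and $\psi_{\varepsilon,j}(\theta)=\psi_{\varepsilon,j}'(\theta)=0$. By Theorem 2.3, $h_{\alpha,\varepsilon}=\bar h_\alpha+\varepsilon h^1+o(\varepsilon)$ uniformly near $\theta$, with $h^1$ continuous. If $\bar h_\alpha(\theta)>0$, then $\psi_{\varepsilon,j}>0$ on a fixed interval on the bang side. Otherwise the singular value at $\theta$ is $\alpha_j$. The identity $h_{\alpha,\varepsilon}=R_{\varepsilon,j}(u_{\varepsilon,j}-\alpha_j)$ on $Z_j$ then gives

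$$h^1(\theta)=\bar R_j(\theta)v_j^1(\theta)>0.$$

Hence $\psi_{\varepsilon,j}>\bar\psi_j>0$ on a fixed interval on the bang side.

On the rest of $[0,T]\setminus Z_j$, $\bar\psi_j$ is bounded away from zero. Therefore $u_\varepsilon$ is stationary and regular for small $\varepsilon$. □

*Proof of Theorem 5.2.* Let $\mathcal O_*$ be the set of $p\in\mathcal O$ for which some regular control satisfies (5.2). This control is the unique solution, and (5.3) holds by Lemma 5.3.

*Part I: density.* Apply Theorem 4.1 to the subspace of prices, with

$$\mathcal P=\{(\eta,q):q\text{ a polynomial}\}.$$

The prices $p_0\in\mathcal O_1$ with $(0,p_0)\in\mathcal R$ are dense in $\mathcal O$. For such a $p_0$, Lemma 5.4 gives an arbitrarily close $p=p_0+q\in\mathcal O_1$ whose solution $\bar u$ satisfies (5.2). By Corollary 4.2 and the definition of $\mathcal O_1$, $\bar u$ has finite structure. Lemma 5.7 provides regular stationary controls for prices $p_\varepsilon\to p$. They satisfy (5.2) by Lemma 5.6. Hence $p_\varepsilon\in\mathcal O_*$ for small $\varepsilon$.

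*Part II: openness.* Let $p_k\to p\in\mathcal O_*$, and let $u_k$ solve $(\mathrm P_{p_k})$. Then $u_k\overset*\rightharpoonup\bar u$ and (2.9) holds. Near each simple zero $t_*$ of $\bar\psi_j$, the function $\psi_{k,j}$ has exactly one zero $t_k$ for large $k$. It is simple, $t_k\to t_*$, and (5.6) follows from the convergence in $C^1$.

Let $[a_1,a_2]$ be a component of $Z_j$. By regularity and (2.9), there is $c_0>0$ such that

$$h_{\beta,k}\le-c_0\quad\text{and}\quad h_{\alpha,k}\ge c_0$$

on a fixed neighborhood of $[a_1,a_2]$, for large $k$. By (∗), the zero set of $\psi_{k,j}$ in this neighborhood is connected or empty. On each component of its complement, $\psi_{k,j}''$ has a constant sign and modulus at least $c_0$. Since $\psi_{k,j}'\to0$ uniformly on $[a_1,a_2]$, these components meet $[a_1,a_2]$ in intervals whose lengths tend to zero.

Thus the zero set is an interval whose endpoints converge to $a_1$ and $a_2$. On it, $u_{k,j}=H_{k,j}/R_{k,j}$ is continuous with values in $(\alpha_j,\beta_j)$. There are no other zeros for large $k$. So $u_k$ is regular and has the same sequence of arcs as $\bar u$. By Lemma 5.6 it satisfies (5.2), and hence $p_k\in\mathcal O_*$. □

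*Remark 5.8.* For $p\in\mathcal O_*$, the optimal control jumps at each end of a singular arc, and $\bar\psi_j$ leaves zero quadratically there by (3.1). Consequently

$$\operatorname{meas}\{t\in[0,T]:0<|\bar\psi_j(t)|\le\varepsilon\}\le K\sqrt\varepsilon.$$

If $\bar u_j$ has no singular arc, then (1.3) holds with the best exponent $\gamma=1$. Singular arcs themselves cannot in general be removed by small smooth perturbations. In the example of Remark 4.3, the argument of Part II applies on every compact interval where $u>0$, and shows that the solutions for all nearby prices have a singular arc.
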